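# A short proof of the coherence theorem for imprecise Markov trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An imprecise Markov tree is a tree-shaped credal net whose arrows express epistemic irrelevance. De Cooman, Hermans, Antonucci and Zaffalon showed that a recursion from the leaves to the root yields the most conservative coherent global models for such a tree, and that updating by regular extension is coherent with these models. We give a short proof of their theorem that imports only the lower envelope theorem on a finite set. It rests on one observation: a mass function that meets the local constraints on a branch can be grafted onto a strictly positive Bayesian tree. No property of the independent natural extension is presupposed, not even its existence. A limit argument then removes the positivity assumption from everything except the statement about regular extension.

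## 1. Introduction

A *credal net* [2] is a graphical model in which the local probabilities need only be specified up to closed convex sets. Its graph can be read in several ways. Under *strong independence*, the net stands for a set of Bayesian nets. Under *epistemic irrelevance* [12], it says only that certain observations leave certain beliefs unchanged. The joint mass functions then need not factorise, and it is no longer obvious what the global model should be.

For trees, this was settled by De Cooman, Hermans, Antonucci and Zaffalon [8, Theorem 5]. They build global models by alternating independent natural extension with marginal extension, and prove that these are the smallest coherent models that respect the local assessments and the irrelevancies. Their proof takes from [9] the existence, strong factorisation, marginalisation, associativity and monotonicity of the independent natural extension. It establishes positivity by message passing, and computes a regular extension by unfolding the recursion along a path from the root. It then invokes a coherence theorem of Miranda [10] and the marginal extension theorem.

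A second route passes through the later theory for arbitrary acyclic graphs, due to De Bock and De Cooman [5, 7] and developed further in [3]. There the joint is a set of desirable gambles. In [5], its coherence and its single-node irrelevancies are proved using separating hyperplanes and maximal sets of desirable gambles. Recovering the tree theorem also requires results on sub-networks and a translation back to lower previsions. The survey [4], on which we rely for the contents of [3], presents this theory in terms of probabilities, but omits the proofs because they depend on those other frameworks.

Can the tree theorem be proved with ordinary conditional probabilities alone? We show that it can, if the recursion is left until last. We attach a set of mass functions to every branch of the tree, and show by *grafting* that all these sets are conditionals of a single one. This gives all the coherence claims at once. Minimality and the recursion can then be read off from the constraints that define the sets.

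Several ingredients are borrowed. The constraints are Cozman's [1, Section 5.4] (see also [2, 6]), and the easy inclusion in Proposition 3 uses the summation argument of [1, Lemma 2]. The statement of that proposition is a tree version of the marginalisation and irrelevance properties in [3, 4, 7]. A strictly positive Bayesian net already serves as a witness of coherence in [5]. Our contribution is the direct grafting argument, and the reduction of the whole theorem to it.

Section 2 describes the model, and Section 3 isolates two elementary facts about coherence. Section 4 contains the construction and the theorem, which we illustrate in Section 5. The proofs are gathered in the Appendix.

## 2. Credal trees under epistemic irrelevance

### 2.1. Basic notions and notation.

Let $T$ be the finite set of nodes of a directed tree with root $\square$. A node $u$ has mother $m(u)$ and set of children $C(u)$. The set ${\downarrow}u$ consists of $u$ and its descendants, and ${\downarrow}S:=\bigcup_{u\in S}{\downarrow}u$.

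Each node carries a variable $X_u$ with values in a non-empty finite set $\mathcal X_u$. For $A\subseteq T$, the tuple $X_A$ ranges over $\mathcal X_A:=\prod_{u\in A}\mathcal X_u$, which is a singleton if $A=\emptyset$. The real functions, or *gambles*, on $\mathcal X_A$ form the set $\mathcal L(\mathcal X_A)$, and are also regarded as gambles on any larger product. For $x\in\mathcal X_A$, we write $\mathbb I_x$ for the indicator of the event $X_A=x$. We give the root a fictitious mother $m(\square)\notin T$. Its variable has only one value, and can be added to or dropped from any tuple.

A *branch with mother $s$* is a set $F={\downarrow}S$ with $\emptyset\neq S\subseteq C(s)$. In particular, $T$ is a branch with mother $m(\square)$. A directed path can enter $F$ only through $s$, so

$$
\text{for } u\in T\setminus F,\text{ the set } F\cup\{s\}\text{ is either included in }{\downarrow}u\text{ or disjoint from it.}\tag{1}
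$$

For a probability mass function $p$, we write $p(x)$ for probabilities, $p(f)$ and $p(f\vert x)$ for expectations, and $p(X_A\vert x)$ for conditional mass functions.

A *coherent lower prevision* on a finite set is a super-additive, non-negatively homogeneous real functional $\underline V$ on its gambles such that $\underline V(f)\ge\min f$. Its *credal set* consists of the mass functions $p$ with $p(f)\geq\underline V(f)$ for all $f$. Equivalently, taking $h=f-\underline V(f)$, it consists of those $p$ with $p(h)\ge0$ whenever $\underline V(h)\ge0$. We use one result without proof.

**Lower envelope theorem** [12, Section 3.3.3]. *A coherent lower prevision has a non-empty credal set, and $\underline V(f)$ is the minimum of $p(f)$ over this set. Conversely, the infimum of the expectations over any non-empty set of mass functions is a coherent lower prevision.*

Let $I\subseteq A\subseteq T$. A *conditional lower prevision* $\underline V(\cdot\vert X_I)$ on $\mathcal L(\mathcal X_A)$ specifies a coherent lower prevision on $\mathcal L(\mathcal X_{A\setminus I})$ for each $x\in\mathcal X_I$, and $\underline V(f\vert x)$ is its value in $f(x,\cdot)$. Separate coherence is thus always assumed. We also call $\underline V(\cdot\vert X_I)$ a *model* for $X_{A\setminus I}$.

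**Definition 1** ([12, Section 7.1.4(b)]). The models $\underline V_k(\cdot\vert X_{I_k})$, $k=1,\dots,n$, are *jointly coherent* if the following holds. Take any gambles $f_1,\dots,f_n$ in their respective domains, any index $j$, any $f_0$ in the domain of the $j$-th model, and any $x\in\mathcal X_{I_j}$. Let

$$
G:=\sum_{k=1}^n\big[f_k-\underline V_k(f_k\vert X_{I_k})\big]-\mathbb I_x\big[f_0-\underline V_j(f_0\vert x)\big].\tag{2}
$$

Let $B$ be the union of the event $X_{I_j}=x$ and all events $X_{I_k}=z$, $k=1,\dots,n$, on which $f_k$ is not identically zero. Then $\max_B G\ge0$.

Observe that $G$ vanishes outside $B$, and that joint coherence passes to sub-collections.

### 2.2. Local uncertainty models.

Every node $u$ is given a model $\underline Q_u(\cdot\vert X_{m(u)})$ for $X_u$. We denote the credal set of $\underline Q_u(\cdot\vert x_{m(u)})$ by $\mathcal K_u(x_{m(u)})$.

The local models are *strictly positive* if all the upper probabilities $-\underline Q_u(-\mathbb I_{x_u}\vert x_{m(u)})$ are positive. Lower probabilities may still be zero. Under this condition every local credal set contains a strictly positive mass function: choose for each $x_u$ an element that gives it positive mass, and take the average.

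### 2.3. Global uncertainty models.

A *family of global models* $\mathcal T(\underline V)$ contains a model $\underline V_F(\cdot\vert X_s)$ for $X_F$, for every branch $F$ with mother $s$. Its member $\underline V_T$ is the unconditional joint. The requirements of [8] are as follows.

**T1.** For every $u\in T$, the model $\underline V_{{\downarrow}u}(\cdot\vert X_{m(u)})$ agrees with $\underline Q_u(\cdot\vert X_{m(u)})$ on $\mathcal L(\mathcal X_u)$.

**T2.** The family $\mathcal T(\underline V)$ is jointly coherent.

**T3.** It remains so when we add, for all branches $F$ with mother $s$ and all $I\subseteq T\setminus(F\cup\{s\})$, the models

$$
\underline V_F(f\vert x):=\underline V_F(f(x,\cdot)\vert x_s),\qquad x\in\mathcal X_{\{s\}\cup I},\ f\in\mathcal L(\mathcal X_{\{s\}\cup I\cup F}).\tag{3}
$$

**T4.** Every family satisfying T1–T3 dominates $\mathcal T(\underline V)$ point-wise.

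Eq. (3) expresses that $X_I$ is epistemically irrelevant to $X_F$ once $X_s$ is known.

### 2.4. Conditionally independent products.

**Definition 2** ([8, Definition 3]). Let $s\in T$ be a non-terminal node, and suppose that a model for $X_{{\downarrow}c}$ conditional on $X_s$ is given for each $c\in C(s)$. A model $\underline W(\cdot\vert X_s)$ for $X_{{\downarrow}C(s)}$ is a *conditionally independent product* of these marginals if it extends them and is jointly coherent with the collection of models

$$
\underline W_O(f\vert x):=\underline W(f(x,\cdot)\vert x_s),\qquad x\in\mathcal X_{\{s\}\cup{\downarrow}I},\ f\in\mathcal L(\mathcal X_{\{s\}\cup{\downarrow}I\cup{\downarrow}O}),\tag{4}
$$

where $O\ne\emptyset$ and $I$ are disjoint proper subsets of $C(s)$. The point-wise smallest such product, if there is one, is the *conditionally independent natural extension*, denoted by $\otimes$.

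The family $\mathcal T(\underline P)$ of [8] is defined, for leaves $t$ and non-terminal nodes $s\in T$, by

$$
\underline P_{{\downarrow}t}(\cdot\vert X_{m(t)}):=\underline Q_t(\cdot\vert X_{m(t)}),\tag{5}
$$

$$
\underline P_{{\downarrow}C(s)}(\cdot\vert X_s):=\otimes_{c\in C(s)}\underline P_{{\downarrow}c}(\cdot\vert X_s),\tag{6}
$$

$$
\underline P_{{\downarrow}s}(\cdot\vert X_{m(s)}):=\underline Q_s\big(\underline P_{{\downarrow}C(s)}(\cdot\vert X_s)\,\big\vert\, X_{m(s)}\big),\tag{7}
$$

$$
\underline P_{{\downarrow}S}(f\vert X_s):=\underline P_{{\downarrow}C(s)}(f\vert X_s),\qquad \emptyset\neq S\subseteq C(s),\ f\in\mathcal L(\mathcal X_{{\downarrow}S}).\tag{8}
$$

That the smallest product in Eq. (6) exists will be part of what we prove.

## 3. Two facts about coherence

The first fact produces coherent models. Let $\mathcal M$ be a set of mass functions on $\mathcal X_T$, at least one of which is strictly positive. For $I\subseteq T$, $x\in\mathcal X_I$ and $f\in\mathcal L(\mathcal X_T)$, let

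$$
\begin{aligned}
\underline R(f\vert x)&:=\inf\{p(f\vert x)\colon p\in\mathcal M,\ p(x)>0\}\\
&\phantom{:}=\max\Big\{\mu\in\mathbb R\colon \inf_{p\in\mathcal M}p(\mathbb I_x[f-\mu])\ge0\Big\}.
\end{aligned}\tag{9}
$$

The two expressions agree because $p(\mathbb I_x[f-\mu])\geq0$ holds exactly when $p(x)=0$ or $p(f\vert x)\geq\mu$. The second is the *regular extension* of the lower envelope of $\mathcal M$.

**Lemma 1.** *Any finite collection of models, each a restriction of some $\underline R(\cdot\vert X_I)$, is jointly coherent.*

This is essentially [10, Theorem 6]. The second fact is a standard consequence of coherence (compare [12, Chapter 6]), and it is the only one we shall need. Both are proved in a few lines in the Appendix.

**Lemma 2.** *Let $\underline V(\cdot\vert X_I)$ and $\underline U(\cdot\vert X_J)$ be jointly coherent, with $I\subseteq J$. Let $g$ belong to both domains, and let $x\in\mathcal X_I$. If $\underline U(g\vert z)\ge0$ for all $z\in\mathcal X_J$ that extend $x$, then $\underline V(g\vert x)\ge0$.*

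## 4. Constructing the most conservative joint

Fix a branch $F$ with mother $s$, and a value $x_s$. A *local bet for $(F,x_s)$ at $u\in F$* is a gamble on $\mathcal X_F$ of the form

$$
\mathbb I_z h,\qquad z\in\mathcal X_{F\setminus{\downarrow}u},\quad h\in\mathcal L(\mathcal X_u),\quad \underline Q_u(h\vert z_{m(u)})\ge0,
$$

where $z_s$ is read as $x_s$. Let $\mathcal M_F(x_s)$ be the set of mass functions on $\mathcal X_F$ that give every local bet a non-negative expectation. For $F=T$ we simply write $\mathcal M_T$. Equivalently, $p\in\mathcal M_F(x_s)$ if and only if

$$
p(X_u\vert z)\in\mathcal K_u(z_{m(u)})\quad\text{for all } u\in F\text{ and } z\in\mathcal X_{F\setminus{\downarrow}u}\text{ with }p(z)>0.\tag{10}
$$

Bayesian trees satisfy these constraints. Indeed, choose an element $b_v(\cdot\vert x_{m(v)})$ of every local credal set. For $A\subseteq T$, and with the variables outside $A$ held fixed, $b_A:=\prod_{v\in A}b_v(X_v\vert X_{m(v)})$ is a mass function on $\mathcal X_A$. It satisfies

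$$
b_A(X_u\vert z)=b_u(\cdot\vert z_{m(u)})\quad\text{for } u\in A\text{ and } z\in\mathcal X_{A\setminus{\downarrow}u}\text{ with } b_A(z)>0,\tag{11}
$$

because $z$ fixes the factors outside ${\downarrow}u$, while the factors of the descendants of $u$ sum to one, starting from the leaves.

So the compact set $\mathcal M_F(x_s)$ is non-empty, and we can define a family $\mathcal T(\underline N)$ by

$$
\underline N_F(f\vert x_s):=\min\{p(f)\colon p\in\mathcal M_F(x_s)\},\qquad f\in\mathcal L(\mathcal X_F).
$$

It has the following domination property.

**D.** *A coherent lower prevision on $\mathcal L(\mathcal X_F)$ that is non-negative on all local bets for $(F,x_s)$ dominates $\underline N_F(\cdot\vert x_s)$.*

Indeed, its credal set is included in $\mathcal M_F(x_s)$, so the lower envelope theorem applies.

So far, each branch has been treated on its own. The next proposition ties the branches together.

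**Proposition 3 (Grafting).** *Let the local models be strictly positive. For any branch $F$ with mother $s$, any $I\subseteq T\setminus(F\cup\{s\})$ and any $x\in\mathcal X_{\{s\}\cup I}$,*

$$
\{p(X_F\vert x)\colon p\in\mathcal M_T,\ p(x)>0\}=\mathcal M_F(x_s).
$$

The idea is to put a given element of $\mathcal M_F(x_s)$ on the branch, and a Bayesian tree everywhere else. By (1), a constraint at a node outside the branch either sums the whole graft out or conditions on all of it. In neither case does the graft affect that constraint.

This leads to the theorem of [8].

**Theorem 4.** *Let the local models be strictly positive.*

*(i) The recursion (5)–(8) is well defined, and yields $\mathcal T(\underline P)=\mathcal T(\underline N)$. This family is the point-wise smallest one satisfying T1–T3, and hence the only one satisfying T1–T4.*

*(ii) The regular extensions*

$$
\underline R(f\vert x_E)=\max\{\mu\in\mathbb R\colon\underline P_T(\mathbb I_{x_E}[f-\mu])\ge0\},\qquad f\in\mathcal L(\mathcal X_T),\ x_E\in\mathcal X_E,
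$$

*taken together for all non-empty $E\subseteq T$, are jointly coherent with $\mathcal T(\underline P)$.*

A footnote in [8] raises the possibility of dropping positivity, and the later theory does without it [3, 6]. In our approach this takes only a passage to the limit, similar in spirit to the approximation by regular extensions in [11].

**Corollary 5.** *Theorem 4(i) holds for arbitrary local models.*

## 5. A simple example

Let a root $1$ have two children $2$ and $3$, where each variable is either heads or tails. Suppose that, whatever the value of $X_1$, each child has a probability of heads in $[1/4,3/4]$. These numbers are taken from [4, Example 2]. Let $F=\{2,3\}$, and let $f$ be the indicator of $X_2=X_3$.

By Eq. (10), the probability of agreement given $X_2$ is at least $1/4$. The mass function that gives $1/8$ to each agreeing pair and $3/8$ to each other pair satisfies Eq. (10) and attains this bound. Hence $\underline P_F(f\vert x_1)=1/4$. In a Bayesian tree, however, the probability of agreement is at least $3/8$. This is why the mass function in the proof of Proposition 3 is required to factorise only *outside* the branch.

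Now suppose that the root model gives heads upper probability zero. The regular extension is then vacuous by convention, so $\underline R(f\vert X_1=\text{heads})=0$. Lemma 2, with $I=J=\{1\}$ and $g=f-1/4$, shows that it is not coherent with $\underline P_F(\cdot\vert X_1)$. So the positivity assumption cannot simply be deleted from Theorem 4(ii).

## 6. Conclusions

Under strict positivity, the global models of an imprecise Markov tree, the models obtained from them by irrelevance, and the updated models all arise by conditioning one set of mass functions. This accounts for their coherence. Their minimality and their description by independent natural extension both come from the fact that coherence forces every local bet to have a non-negative lower prevision.

Strong factorisation remains important for the message-passing algorithm of [8], which we have not discussed. It is not needed to justify the model on which that algorithm operates.

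## Appendix A. Proofs of the results

***Proof of Lemma 1.*** The models are lower envelopes, and therefore separately coherent. Take $G$ and $B$ as in Definition 1. For $\delta>0$, choose $p\in\mathcal M$ with $p(x)>0$ and $p(f_0\vert x)\le\underline R(f_0\vert x)+\delta$. Since $p(f_k\vert z)\ge\underline R(f_k\vert z)$ whenever $p(z)>0$, every term under the summation sign in Eq. (2) has non-negative expectation under $p$. Hence

$$
p(B)\max_B G\ \ge\ p(G)\ \ge\ -\delta\,p(x)\ \ge\ -\delta\,p(B).
$$

Divide by $p(B)\geq p(x)>0$ and let $\delta\to0$. ∎

***Proof of Lemma 2.*** In Definition 1, assign the gamble $\mathbb I_xg$ to $\underline U$ and the zero gamble to $\underline V$. For the last term of Eq. (2), use $\underline V$, the value $x$ and $f_0=g$. Then $B$ is the event $X_I=x$, and on this event

$$
G=\underline V(g\vert x)-\underline U(g\vert X_J)\le\underline V(g\vert x).
$$

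So $\underline V(g\vert x)\ge\max_BG\ge0$. ∎

***Proof of Proposition 3.*** Let $p\in\mathcal M_T$ with $p(x)>0$, and let $g=\mathbb I_zh$ be a local bet for $(F,x_s)$. Then $\mathbb I_xg=\sum_y\mathbb I_{(y,z)}h$, where $y$ ranges over the elements of $\mathcal X_{T\setminus F}$ that extend $x$. This is a sum of local bets for $T$, so $p(g\vert x)\ge0$. Hence $p(X_F\vert x)\in\mathcal M_F(x_s)$.

Conversely, let $q\in\mathcal M_F(x_s)$. Choose $q_a\in\mathcal M_F(a)$ for every $a\in\mathcal X_s$, with $q_{x_s}=q$. Choose all the $b_v$ strictly positive, and define

$$
p(y,w):=b_{T\setminus F}(y)\,q_{y_s}(w),\qquad y\in\mathcal X_{T\setminus F},\ w\in\mathcal X_F.
$$

No node outside $F$ has its mother in $F$, so the first factor does not involve $w$, and is a strictly positive mass function on $\mathcal X_{T\setminus F}$. Therefore $p(x)>0$ and $p(X_F\vert x)=q$. It remains to check Eq. (10) for $p$. Let $u\in T$ and $z\in\mathcal X_{T\setminus{\downarrow}u}$ with $p(z)>0$.

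If $u\in F$, then $z=(y,z')$ with $y\in\mathcal X_{T\setminus F}$ and $z'\in\mathcal X_{F\setminus{\downarrow}u}$, and

$$
p(X_u\vert z)=q_{y_s}(X_u\vert z')\in\mathcal K_u(z_{m(u)}).
$$

If $u\notin F$, we use (1). When $F\cup\{s\}\subseteq{\downarrow}u$, the factor $q_{y_s}(w)$ disappears on summing over $w$. When $F\cup\{s\}$ is disjoint from ${\downarrow}u$, this factor is fixed by $z$ and cancels. In both cases, Eq. (11) gives

$$
p(X_u\vert z)=b_{T\setminus F}\big(X_u\vert z_{T\setminus(F\cup{\downarrow}u)}\big)=b_u(\cdot\vert z_{m(u)})\in\mathcal K_u(z_{m(u)}).
$$

So $p\in\mathcal M_T$. ∎

***Proof of Theorem 4.*** We prove all the claims for $\mathcal T(\underline N)$, and show along the way that this family obeys Eqs. (5)–(8).

*Step 1: coherence.* The set $\mathcal M_T$ contains a strictly positive $b_T$, so we can take $\mathcal M=\mathcal M_T$ in Eq. (9). The resulting models $\underline R(\cdot\vert X_E)$ are the regular extensions of $\underline N_T$. For $F$, $s$, $I$ and $x$ as in Proposition 3, that proposition gives

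$$
\underline R(f\vert x)=\underline N_F(f(x,\cdot)\vert x_s)\qquad\text{for all } f\in\mathcal L(\mathcal X_{\{s\}\cup I\cup F}).
$$

So the members of $\mathcal T(\underline N)$, and the models derived from them by Eq. (3), are all restrictions of these regular extensions. Lemma 1 now yields T2, T3 and statement (ii) for $\mathcal T(\underline N)$. Eq. (8) holds too, since both of its sides equal $\underline R(f\vert X_s)$.

*Step 2: marginal extension.* For a leaf $t$, Eq. (10) says that $\mathcal M_{{\downarrow}t}(x_{m(t)})=\mathcal K_t(x_{m(t)})$, which gives Eq. (5).

For a non-terminal node $s$, consider Eq. (10) on the branch ${\downarrow}s$. The constraint at $u=s$ says that $p(X_s)\in\mathcal K_s(x_{m(s)})$. The other constraints say that $p(X_{{\downarrow}C(s)}\vert x_s)\in\mathcal M_{{\downarrow}C(s)}(x_s)$ whenever $p(x_s)>0$. So $\mathcal M_{{\downarrow}s}(x_{m(s)})$ consists exactly of the mass functions

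$$
(x_s,w)\mapsto r(x_s)\,q_{x_s}(w),\qquad r\in\mathcal K_s(x_{m(s)}),\quad q_{x_s}\in\mathcal M_{{\downarrow}C(s)}(x_s)\text{ for each }x_s.
$$

Minimising an expectation first over each $q_{x_s}$ and then over $r$ gives Eq. (7). Applying Eqs. (5) and (7) to gambles that depend only on the node itself gives T1.

*Step 3: independent natural extension.* Let $s$ be non-terminal and $F={\downarrow}C(s)$. By Eq. (8), $\underline N_F(\cdot\vert X_s)$ extends the marginals $\underline N_{{\downarrow}c}(\cdot\vert X_s)$, and the models (4) derived from it are among the models (3). By T3, it is a conditionally independent product of these marginals.

Let $\underline W(\cdot\vert X_s)$ be any such product. If $s$ has only one child, the two products coincide. Otherwise, let $g$ be a local bet for $(F,x_s)$ at $u$, and let $c$ be the child of $s$ with $u\in{\downarrow}c$. For each $y\in\mathcal X_{F\setminus{\downarrow}c}$, the gamble $g(y,\cdot)$ is either zero or a local bet for $({\downarrow}c,x_s)$. So the model (4) with $O=\{c\}$ and $I=C(s)\setminus\{c\}$ satisfies

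$$
\underline W_{\{c\}}(g\vert x_s,y)=\underline N_{{\downarrow}c}(g(y,\cdot)\vert x_s)\ge0 .
$$

Lemma 2 gives $\underline W(g\vert x_s)\ge0$, and then D gives $\underline W(\cdot\vert x_s)\ge\underline N_F(\cdot\vert x_s)$.

The smallest product therefore exists and equals $\underline N_F(\cdot\vert X_s)$, which is Eq. (6). By induction from the leaves, the recursion is well defined and $\mathcal T(\underline P)=\mathcal T(\underline N)$.

*Step 4: minimality.* Let $\mathcal T(\underline V)$ satisfy T1–T3. Let $F$ be a branch with mother $s$, and let $g=\mathbb I_zh$ be a local bet for $(F,x_s)$ at $u$. The set $J:=(F\cup\{s\})\setminus{\downarrow}u$ contains both $s$ and $m(u)$. By T3, the model $\underline V_{{\downarrow}u}(\cdot\vert X_J)$ defined by Eq. (3) is coherent with $\underline V_F(\cdot\vert X_s)$. By T1,

$$
\underline V_{{\downarrow}u}(g\vert x_s,z')=\mathbb I_z(z')\,\underline Q_u(h\vert z_{m(u)})\ge0\qquad\text{for all } z'\in\mathcal X_{F\setminus{\downarrow}u}.
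$$

Lemma 2 gives $\underline V_F(g\vert x_s)\ge0$, and then D gives $\underline V_F(\cdot\vert x_s)\ge\underline N_F(\cdot\vert x_s)$. This is T4. Two families satisfying T1–T4 dominate each other, so they are equal. ∎

***Proof of Corollary 5.*** Positivity was used only in Step 1, and statement (i) needs from that step only T2, T3 and Eq. (8) for $\mathcal T(\underline N)$. We recover these by approximation.

For $0<\epsilon<1$, consider the local models

$$
\underline Q^\epsilon_u(h\vert x_{m(u)}):=(1-\epsilon)\,\underline Q_u(h\vert x_{m(u)})+\epsilon\min h .
$$

They give every value an upper probability of at least $\epsilon$, so Step 1 applies to the corresponding family $\mathcal T(\underline N^\epsilon)$. The corresponding sets $\mathcal M^\epsilon_F(x_s)$ are described by the inequalities

$$
p(\mathbb I_zh)\ge p(z)\,\underline Q^\epsilon_u(h\vert z_{m(u)}),\qquad u\in F,\ z\in\mathcal X_{F\setminus{\downarrow}u},\ h\in\mathcal L(\mathcal X_u).
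$$

As $\epsilon$ decreases to zero, $\underline Q_u^\epsilon$ increases to $\underline Q_u$, so these compact sets decrease to $\mathcal M_F(x_s)$. For any gamble $f$, minimisers of $p(f)$ over them therefore have an accumulation point in $\mathcal M_F(x_s)$. It follows that $\underline N^\epsilon_F(f\vert x_s)$ increases to $\underline N_F(f\vert x_s)$.

Eq. (8) is preserved in this limit. So is each inequality $\max_BG\ge0$ in Definition 1, because $B$ is finite and does not depend on $\epsilon$. Hence T2 and T3 hold as well. ∎
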